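# Small Kernels of Monotonic Systems and the Cost of Extracting Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel of a monotonic system on $N$ elements can be found, together with all quasi-kernels, by $N(N+1)/2$ evaluations of the weight function. We determine how many evaluations can be saved when only the kernel is wanted and it is known in advance to have at most $k$ elements. For every fixed $k\ge 2$, up to powers of $\log N$, the number needed is $N^{2-1/k}$ for deterministic algorithms and $N^{2-2/(k+1)}$ for randomized ones. The lower bounds hold for weights 0 and 1. The matching algorithms accept arbitrary real weights. Only evaluations of the weight function are counted.

## 1 The Problem of Extracting the Central Part of a Structure

The theory of monotonic systems, begun by Mullat [10], describes data through the weight that each element has in each subset. Kuznecov, Muchnik and Shvartzer [6] derive from these weights a nested sequence of quasi-kernels. They interpret its last member, the kernel, as a system of class centers. They also remark that the computation can be made cheaper when only the central part of the structure matters.

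Their algorithms, however, reach the kernel by removing everything around it. Algorithm A3 of [6] evaluates $N(N+1)/2$ weights even if the kernel has two elements. A system of centers is usually expected to be small, so it is natural to ask how much a bound $k$ on its size can help. For $k=1$, it suffices to evaluate the $N$ singletons. For $k=2$, both removal and exhaustive search are already quadratic.

Faster methods are known for particular weights, such as vertex degrees [8] and angles of polygons [3]. A related greedy procedure has been parallelized in [11]. For general weights we know of no earlier subquadratic bound for any $k\ge2$, and of no superlinear lower bound for fixed $k$. The nearest lower bounds concern fixed points of monotone maps of the Boolean cube [2]. There a query returns the whole image of a point, and any fixed point is an acceptable answer.

We prove lower bounds for this problem and show that their exponents are exact. For two centers the exponent is $3/2$ without randomization and $4/3$ with it. For three centers the exponents are $5/3$ and $3/2$. Once $k$ reaches $\log_2N$, at most a power of a logarithm can be saved.

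Section 2 gives the definitions and the two main theorems. Section 3 constructs systems whose kernels are hard to find. It also shows that a small kernel gives almost no help in finding the other quasi-kernels. Section 4 describes algorithms that match the lower bounds up to powers of a logarithm for fixed $k$. Their purpose is to prove sharpness. They keep large auxiliary tables, of exponential size in the deterministic case, and we claim no improvement in running time.

## 2 Monotonic Systems and Their Query Complexity

Let $W$ be a set of $N$ elements. Let a real weight $\pi(i,H)$ be given for all $i\in H\subseteq W$. The system $\langle W,\pi\rangle$ is *monotonic* if

$$\pi(i,H)\le\pi(i,H')\qquad\text{whenever } i\in H\subseteq H'. \tag{1}$$

These are the $\ominus$-monotonic systems of [6]. The $\oplus$-monotonic case follows by a change of sign. For nonempty $H$ put

$$F(H)=\min_{i\in H}\pi(i,H). \tag{2}$$

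By (1), $F(H\cup H')\ge\min(F(H),F(H'))$. Hence the maximizers of $F$ are closed under union.

*Definition:* The *kernel* $G$ is the largest maximizer of $F$. The *quasi-kernels* are the nonempty sets of the form $\bigcup\{H:F(H)\ge t\}$, where $t$ is real.

The quasi-kernels form the sequence $\overline\Gamma$ of [6], and $G$ is the smallest of them.

*Definition:* A *query* is a pair $(i,H)$ with $i\in H$, and its *value* is $\pi(i,H)$. Let $D_k(N)$ be the least worst-case number of queries of a deterministic algorithm that finds the kernel of every monotonic system on $W$ with $|G|\le k$. Let $R_k(N)$ be the same quantity for randomized algorithms that succeed with probability at least $2/3$ on each such system.

**Theorem 1** *There is an absolute constant $c>0$ such that, for all sufficiently large $N$ and all $2\le k\le N$,*

$$D_k(N)\ge c\,\frac{N^{2-1/k}}{\ln N}, \tag{3}$$

$$R_k(N)\ge c\,\frac{N^{2-2/(k+1)}}{\ln^2N}. \tag{4}$$

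*Both bounds hold even if all weights are 0 or 1.*

**Theorem 2** *For every fixed $k\ge2$,*

$$D_k(N)=O\big(N^{2-1/k}\log^2N\big), \tag{5}$$

$$R_k(N)=O\big(N^{2-2/(k+1)}\log^6N\big). \tag{6}$$

All four proofs use the following notion.

*Definition:* A query $(i,H)$ *covers* a set $K$ if $i\in K\subseteq H$.

In that case $F(K)\le\pi(i,H)$. Thus a query of small value excludes all the sets it covers. The next lemma limits how many sets this can be.

**Lemma 1** *Let $A\subseteq W$ with $|A|\ge N/2\ge k$, and let $K$ be a uniformly random $k$-element subset of $A$. A query $(i,H)$ with $|H\cap A|\le h$ covers $K$ with probability at most*

$$\frac2N\Big(\frac{4h}{N}\Big)^{k-1}.$$

*Proof:* Put $n=|A|$. The probability that $i\in K$ is at most $k/n$. Given this event, the other $k-1$ elements lie in $H$ with probability at most $(h/n)^{k-1}$. Now use $n\ge N/2$ and $k\le2^{k-1}$. ∎

## 3 Monotonic Systems with Hidden Kernels

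In this section we prove Theorem 1. Both $D_k$ and $R_k$ are nondecreasing in $k$. For $k_0=\lfloor\log_2N\rfloor$, the numbers $N^{1/k_0}$ and $N^{2/(k_0+1)}$ are at most 4. We may therefore assume that $2\le k\le\log_2N$. The requirement that $N$ be large will not depend on $k$.

Each construction starts from a monotonic function $\pi_0$ with values 0 and 1, and inserts a $k$-element set $K$:

$$\pi_K(i,H)=\begin{cases}1,& \text{if } (i,H)\text{ covers }K,\\ \pi_0(i,H),&\text{otherwise.}\end{cases} \tag{7}$$

This function is monotonic, and it gives $F(K)=1$. We must also arrange that every other set contains an element of weight 0. At the same time, such elements must be hard to find in large sets, since a zero value on a large set excludes many choices of $K$.

**Proof of (3):** Put

$$h=\lfloor N^{1-1/k}/4\rfloor,\qquad \eta=\frac{4\ln N}{h},\qquad Q=\Big\lfloor\frac{N^{2-1/k}}{400\ln N}\Big\rfloor .$$

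For large $N$ we have $\eta\le1/20$ and $\eta Q\le N/20$. Consider a deterministic algorithm that stops after at most $Q$ queries.

Give every element its own sequence of hidden coins. All coins are independent and show heads with probability $\eta$. We maintain a set $A$, initially $W$, and a list of queries called *supports*, initially empty. A query $(i,H)$ is answered by the first applicable rule.

1. If some support $(i,H')$ has $H'\subseteq H$, answer 1.
2. If $i\notin A$ or $|H\cap A|\le h$, answer 0.
3. Reveal the next coin of $i$. If it is heads, remove $i$ from $A$ and answer 0. Otherwise record $(i,H)$ as a support and answer 1.

When the algorithm stops, reveal the next coin of every element of $A$ and remove those that show heads. Call the remaining set $A^*$.

Call $j$ a *guard* of a support $(i,H)$ if, at the moment the support is recorded, $j\in (H\cap A)\setminus\{i\}$ and the next coin of $j$ is heads. No support $(j,H')$ is recorded after that moment, and $j\notin A^*$.

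When a support is recorded, there are at least $h$ possible guards, and their next coins are still unseen. It therefore has no guard with conditional probability at most $(1-\eta)^h\le N^{-4}$. Also, at most $Q+N$ coins are revealed in all. The expected size of $W\setminus A^*$ is thus at most $N/10$, and $|A^*|<N/2$ has probability at most $1/5$. We can consequently fix the coins so that $|A^*|\ge N/2$ and every support has a guard.

Define $\pi_0(i,H)=1$ if the final list contains a support $(i,H')$ with $H'\subseteq H$, and $\pi_0(i,H)=0$ otherwise. This function is monotonic and agrees with every answer 1. Suppose $(i,H)$ received the answer 0. No support $(i,H')$ with $H'\subseteq H$ existed then. From that time on, either $i\notin A$ or $|H\cap A|\le h$, so no such support was recorded later. Hence $\pi_0$ agrees with all answers.

We claim that, for every $k$-element set $K\subseteq A^*$, the kernel of $\pi_K$ is $K$. Let $X$ satisfy $F(X)=1$ in this system. Suppose some support $(i,H)$ has $H\subseteq X$, and take the earliest one. Its guard $j$ lies in $X\setminus K$. Since $\pi_K(j,X)=1$, there is a support $(j,H')$ with $H'\subseteq X$. As $j$ is a guard, this support was recorded before $(i,H)$, a contradiction. So $\pi_0(i,X)=0$ for all $i\in X$. By (7), $i\in K\subseteq X$ for all $i\in X$, which means that $X=K$.

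Finally, consider a query $(i,H)$ that was answered 0 and covers some $K\subseteq A^*$. Then $i\in A^*$, so the answer came from rule 2, and $|H\cap A^*|\le h$. By Lemma 1, all such queries together cover a fraction at most

$$2QN^{-(2-1/k)}<1/2$$

of the $k$-element subsets of $A^*$. Choose two subsets $K\ne K'$ that none of them covers. The systems $\pi_K$ and $\pi_{K'}$ agree with all answers and have different kernels. The algorithm fails on one of them. ∎

The system just constructed depends on the queries asked. Against a randomized algorithm, the system has to be chosen beforehand. We use hidden random layers, a device familiar from lower bounds for parallel search [5].

**Proof of (4):** Put

$$h=2\lfloor N^{k/(k+1)}/8\rfloor,\quad \eta=\frac{8\ln N}{h},\quad \Lambda=\Big\lfloor\frac1{100\eta}\Big\rfloor,\quad Q=\Big\lfloor\frac1{10^4\eta^2}\Big\rfloor .$$

Then $Q$ has the order of the right side of (4), and $\Lambda\ge1/(200\eta)$ for large $N$.

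For $j\in W$ and $1\le t\le\Lambda$, take independent bits $\xi_{j,t}$, each equal to 1 with probability $\eta$. Let $x_j$ be the first $t$ with $\xi_{j,t}=1$, or $\Lambda+1$ if there is none. Put $A=\{j:x_j=\Lambda+1\}$. Define a monotonic function with values 0 and 1 by

$$\pi_0(i,H)=1\iff |H|>h\ \text{ and }\ x_i>\min_{j\in H}x_j . \tag{8}$$

The expected size of $W\setminus A$ is at most $N/100$. So $|A|<N/2$ has probability at most $1/50$, and in that case we take any fixed system with weights 0 and 1 and a kernel of size $k$. Otherwise we choose a uniformly random $k$-element set $K\subseteq A$ and take $\pi_K$.

The kernel of $\pi_K$ is $K$. Indeed, let $F(X)=1$. Every element $i$ that minimizes $x$ on $X$ has $\pi_0(i,X)=0$, and so satisfies $i\in K\subseteq X$. The minimum is therefore $\Lambda+1$. Thus all elements of $X$ attain it, and $X=K$.

By averaging over the random choices of the algorithm, it suffices to show that a deterministic algorithm stopped after $Q$ queries succeeds on this random system with probability less than $1/3$. First consider its run on $\pi_0$. Let $\mathcal E$ be the event that every queried set with more than $h$ elements contains an element outside $A$. We show that

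$$\Pr(\text{not }\mathcal E)\le 1/25+N^{-2}. \tag{9}$$

Simulate the run in stages $t=1,2,\dots,\Lambda$. At the start of stage $t$, all bits with second index below $t$ have been revealed, and no others. If $|H|\le h$, or if $H$ contains an element with $x_j<t$, these bits determine $\pi_0(i,H)$, and we return that value.

Call any other query *new*. For a new query we reveal $\xi_{i,t}$ and answer $1-\xi_{i,t}$. The stage ends when the revealed bit is 1, or after $h/2$ new queries. If stage $\Lambda$ ends, we abandon the simulation.

Call a new query *exceptional* if $\xi_{j,t}=0$ for all $j\in H$. When it is asked, at least $h/2$ of these bits are unseen. It is therefore exceptional with conditional probability at most $(1-\eta)^{h/2}\le N^{-4}$. The probability that any query is exceptional is at most $N^{-2}$. For a new query that is not exceptional we have $\min_{j\in H}x_j=t$, so the answer is correct and $H\not\subseteq A$.

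Each new query reveals a bit 1 with conditional probability at most $\eta$. The expected number of completed stages is thus at most $\eta Q+2Q/h\le2\eta Q$. The simulation is abandoned with probability at most $2\eta Q/\Lambda\le1/25$. If it is not abandoned and no query is exceptional, it is the true run on $\pi_0$, and $\mathcal E$ holds. This proves (9).

Now fix the bits so that $\mathcal E$ holds and $|A|\ge N/2$. This fixes the run on $\pi_0$, while $K$ is still uniform. A query of the run has a different value under $\pi_K$ only if it covers $K$ and $\pi_0(i,H)=0$. Then $i\in A$, and $\mathcal E$ and (8) force $|H|\le h$. By Lemma 1, such a query occurs with probability at most

$$2QN^{-2k/(k+1)}\le2\cdot10^{-4}.$$

The output of the run on $\pi_0$ equals $K$ with probability at most $2/N$. Adding the bounds, we find that with probability greater than $2/3$ the runs on $\pi_0$ and $\pi_K$ coincide and their output is not $K$. ∎

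The same construction separates the kernel from the rest of the structure. It also shows why the bound on $|G|$ has to be known in advance.

**Corollary 1** *The following statements hold for randomized algorithms with success probability at least $2/3$.*

*a) Finding all quasi-kernels requires $\Omega(N^2/\log^2N)$ queries, even if it is known that there are exactly three of them and that $|G|=1$.*

*b) An algorithm that finds the kernel of every monotonic system makes $\Omega(N^2/\log^2N)$ queries in the worst case over systems with $|G|=1$.*

*Proof:* Take $k=\lfloor\log_2N\rfloor$ in the last construction. Add an element $z$ that has a constant weight and does not affect the other weights.

For a), give $z$ the weight 2. The quasi-kernels of the extended system $\pi_K$ are $W\cup\{z\}$, $K\cup\{z\}$ and $\{z\}$, and they determine $K$.

For b), give $z$ the weight $1/2$. The extended system $\pi_0$ has kernel $\{z\}$, and the extended system $\pi_K$ has kernel $K$. Suppose an algorithm always stops within $Q$ queries on the former. The preceding proof shows that it fails on the latter with probability greater than $2/3$. ∎

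## 4 Algorithms for Extracting Small Kernels

We now prove Theorem 2. Here $k\ge2$ is fixed, $N$ is large, $|G|\le k$, and constants in $O(\cdot)$ may depend on $k$. Continuing the numbering of [6], we call the two algorithms A4 and A5.

Both algorithms only compare weights. To deal with ties, replace $\pi(i,H)$ by the pair $(\pi(i,H),|H|)$, ordered lexicographically, and keep the notation $\pi$ and $F$. Now weights increase strictly with $H$, and $G$ is the only maximizer of $F$. Put $F^*=F(G)$.

*Definition:* A query is *low* if its value is at most $F^*$. A query $(i,H)$ *hits* an ordering of $W$ if $i$ is the first element of $H$ in that ordering.

**Lemma 2** *a) If a low query $(i,H)$ covers $G$, then $H=G$.*

*b) There is an ordering $\sigma$ of $W$ such that every query that hits $\sigma$ is low.*

*Proof:* If $i\in G\subsetneq H$, then $\pi(i,H)>\pi(i,G)\ge F^*$. This gives a).

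For b), repeatedly remove an element of least weight, as in algorithm A3 of [6], and let $\sigma$ be the order of removal. Suppose $i$ is first in $H$, and let $H'$ be the set from which $i$ was removed. Then $H\subseteq H'$, so $\pi(i,H)\le\pi(i,H')=F(H')\le F^*$. ∎

Neither $F^*$ nor $\sigma$ is known to the algorithms. Both algorithms keep a family $\mathcal K$ of *candidates*. Initially it consists of all nonempty sets with at most $k$ elements, so $|\mathcal K|\le N^k$. They work in phases, each of which discards a constant fraction of $\mathcal K$.

In the *final step* they compute $F$ on the remaining candidates and on every set of size at most $k$ that has been queried. They return the best of these sets. If every discarded candidate was covered by a low query, the result is $G$, by Lemma 2a. The final step costs at most $k$ queries for each remaining candidate and each earlier query.

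**Lemma 3** *Let $h$ be an integer with $k+N^{1-1/k}\le h\le N$, and let $\mathcal U$ be a nonempty family of candidates. There is a nonempty set $H$ with $|H|\le h$ such that every query $(i,H)$, $i\in H$, covers at least $|\mathcal U|/(Nh)$ members of $\mathcal U$.*

*Proof:* A random $h$-element set contains a given candidate with probability at least $((h-k)/N)^k\ge1/N$. So some $h$-element set contains at least $|\mathcal U|/N$ members of $\mathcal U$. As long as possible, delete an element that lies in fewer than $|\mathcal U|/(Nh)$ of the members contained in the current set. Fewer than $|\mathcal U|/N$ members are lost in all, so the process stops at a nonempty set. ∎

Lemma 3 leaves the choice of $i$ free. Algorithm A4 uses this freedom to hit $\sigma$ often. It applies the multiplicative updates of Littlestone and Warmuth [7] to the set of all orderings.

**Algorithm A4.** Let $h$ be the least even integer with $h\ge k+N^{1-1/k}$, and let $T=16N\lceil\log_2N\rceil$. While $|\mathcal K|\ge2Th$, perform the following phase. Then perform the final step.

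Put $a=\lfloor|\mathcal K|/(2Th)\rfloor$. Give every ordering of $W$ the mass 1, and regard all candidates as unassigned. The phase consists of $T$ rounds. At the start of a round, make a copy $w$ of the masses, scaled to have total 1. Then repeat these steps $h$ times.

1. Obtain $H$ by applying Lemma 3 to the unassigned candidates.
2. Choose $i\in H$ such that the orderings hit by $(i,H)$ have $w$-mass at least $1/(2h)$. Decrease $w$ on these orderings by a total of exactly $1/(2h)$, keeping it nonnegative.
3. Ask $(i,H)$, and assign to this query $a$ unassigned candidates that it covers.

Sort the $h$ queries by value into a lower half and an upper half. The *threshold* of the round is the largest value in the lower half. To end the round, halve the mass of every ordering that is hit by some query of the upper half.

After $T$ rounds, select the $T/8$ rounds with the smallest thresholds. Discard the candidates assigned to their lower halves.

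**Proof of (5):** We first check that the steps can be carried out. Within a round, the total of $w$ stays at least $1/2$. Every ordering is hit by one of the at most $h$ queries on $H$, so step 2 is possible. At most $aTh\le|\mathcal K|/2$ candidates are assigned in a phase. Each query therefore covers at least $|\mathcal K|/(2Nh)\ge a$ unassigned ones, so step 3 is possible.

The queries of an upper half remove a total of $1/4$ from $w$. Hence the orderings they hit carry at least a quarter of the mass, and each round multiplies the total mass by at most $7/8$. Since $N!\le2^{T/16}$ and $7/8<2^{-3/16}$, the final total is at most $2^{-T/8}$.

In particular, the mass of $\sigma$ is halved in at least $T/8$ rounds. By Lemma 2b, the upper half of each such round contains a low query, so its threshold is at most $F^*$. The $T/8$ smallest thresholds are then also at most $F^*$. Thus every discarded candidate is covered by a low query.

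The phase discards $aTh/16\ge|\mathcal K|/64$ candidates. There are therefore $O(\log N)$ phases. Each asks $Th=O(N^{2-1/k}\log N)$ queries, and (5) follows. ∎

The randomized algorithm replaces $\sigma$ by a system of *levels*, which it builds from small samples. We introduce notation for one phase.

Let $\mu$ be the uniform distribution on the family $\mathcal K$ at the start of the phase. It stays fixed during the phase. Put $m_j=\mu\{K:j\in K\}$, so that $\sum_jm_j\le k$. Let $W'=\{j:m_j>0\}$. For $j\in W'$, let $\mu_j$ be $\mu$ conditioned on $j\in K$. Put

$$q=N^{-1/(k+1)},\qquad b=qN.$$

A *batch* is a random family formed as follows: independently for each $j\in W'$, with probability $q$, draw a candidate $K_j$ from $\mu_j$. Its expected size is at most $b$.

Let $\ell$ assign a nonnegative integer level to each candidate. For a family $B$ of candidates, define

$$U_\ell(B,t)=\bigcup\{K'\in B:\ell(K')\ge t\},\qquad \Pi(K,U)=\min_{i\in K}\pi(i,K\cup U),$$

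$$V_\ell(K,B)=\Pi\big(K,U_\ell(B,\ell(K))\big). \tag{10}$$

By (1), $V_\ell(K,B)$ is nondecreasing in $B$, and $\Pi(K,U_\ell(B,t))$ is nonincreasing in $t$.

*Definition:* A candidate $K$ is *weak* for the pair $(\ell,\theta)$ if a random batch $B$ satisfies $V_\ell(K,B)\le\theta$ with probability at least $1/2$. The pair is *admissible* if $\theta\le F^*$ and the weak candidates have $\mu$-measure at least $1/8$.

To construct an admissible pair we use depth-robust graphs, introduced by Erdős, Graham and Szemerédi [4]. The next lemma is a special case of Theorem 4.1 of Alwen, Blocki and Pietrzak [1].

**Lemma 4** *There is a constant $C_0$ with the following property. For every sufficiently large $M$ divisible by 4, there is a directed graph on $\{1,\dots,M\}$ in which all arcs go from smaller to larger vertices, all in-degrees are at most $C_0\log_2M$, and every set of at least $M/2$ vertices contains a directed path with $M/4$ vertices.*

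Put

$$d=\lceil C_0\log_2N\rceil,\quad L=32k\lceil\log_2N\rceil,\quad \Delta=\lceil6dLb\rceil,\quad M=4(\Delta+1).$$

For large $N$ we have $M\le N$, so the graph of Lemma 4 has in-degrees at most $d$. We write $r\to s$ for its arcs.

**Procedure LEVELS.** For $s=1,\dots,M$, do the following.

1. Define $\ell_s(K)=\max\{\varphi_r(K):r\to s\}$, where the maximum of the empty set is 0.
2. Let $B_s$ be the union of $L$ new independent batches. Compute and store $\ell_s$ on its members.
3. Write $V_s(K)=V_{\ell_s}(K,B_s)$. Compute $V_s$ on $L$ independent samples from $\mu$, and let $\theta_s$ be the $(L/4)$-th smallest result.
4. Define $\varphi_s(K)$ as the number of $t\in\{0,\dots,M-1\}$ for which $\Pi(K,U_{\ell_s}(B_s,t))\ge\theta_s$.

Return the pair $(\ell_s,\theta_s)$ with the smallest $\theta_s$.

Steps 1 and 4 only define functions, whose values are computed when needed. The integers counted in step 4 form an initial segment. So binary search finds $\varphi_s(K)$ from the stored data with $O(\log N)$ queries and without recursion. One value of $\ell_s$ costs $O(\log^2N)$ queries. The expected cost of the procedure is

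$$O(MLb\log^2N)=O(b^2\log^5N). \tag{11}$$

**Lemma 5** *Procedure LEVELS returns an admissible pair with probability $1-O(1/N)$.*

*Proof:* Let $f(K)$ be the position in $\sigma$ of the first element of $K$. We show that each of the following events has probability $1-O(1/N)$.

(i) For all $s$, $\mu\{V_s\le\theta_s\}\ge1/8$ and $\mu\{V_s<\theta_s\}\le1/2$.

(ii) For all $s$, every $K$ with $V_s(K)\le\theta_s$ is weak for $(\ell_s,\theta_s)$.

(iii) There is no path $r_1\to\dots\to r_\Delta$ with candidates $K^{(u)}\in B_{r_u}$ such that $f(K^{(1)})<\dots<f(K^{(\Delta)})$.

For (i), fix $s$ and the function $V_s$. Consider the chain of sets $\{V_s\le v\}$, together with the empty set. If the first inequality fails, at least $L/4$ samples lie in the largest set of this chain with measure below $1/8$. If the second fails, fewer than $L/4$ samples lie in the smallest set of the chain with measure above $1/2$. By Hoeffding's inequality, each of these events has probability at most $e^{-L/32}\le N^{-2}$. Now sum over the $M\le N$ values of $s$.

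For (ii), fix $s$ and the function $\ell_s$, which is independent of $B_s$. Let $v(K)$ be the least value $v$ with $\Pr_B(V_{\ell_s}(K,B)\le v)\ge1/2$. One batch gives a value below $v(K)$ with probability less than $1/2$. By monotonicity in $B$, we have $V_s(K)<v(K)$ with probability at most $2^{-L}\le N^{-k-2}$. So, except with probability $1/N$, we have $V_s(K)\ge v(K)$ for all $s$ and $K$. Then $V_s(K)\le\theta_s$ implies $v(K)\le\theta_s$, which says that $K$ is weak.

For (iii), note that the families $B_s$ are independent and identically distributed. Let $\lambda_n$ be the expected number of members of $B_s$ with $f=n$. Then $\sum_n\lambda_n\le Lb$. There are at most $Md^\Delta$ paths with $\Delta$ vertices. So (iii) fails with probability at most

$$Md^\Delta\sum_{n_1<\dots<n_\Delta}\lambda_{n_1}\cdots\lambda_{n_\Delta}\le M\frac{(dLb)^\Delta}{\Delta!}\le M\Big(\frac{e\,dLb}{\Delta}\Big)^{\Delta}\le M2^{-\Delta}.$$

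Assume now that all three events hold. By (i) and (ii), the weak candidates have measure at least $1/8$ for every pair $(\ell_s,\theta_s)$. It remains to show that some $\theta_s$ is at most $F^*$. Suppose that $\theta_s>F^*$ for all $s$.

By (i) and averaging, some candidate $K$ satisfies $V_s(K)\ge\theta_s$ for at least $M/2$ indices $s$. By Lemma 4, these indices contain a path $s_0\to\dots\to s_\Delta$. We claim that $\ell_{s_u}(K)\ge u$ for all $u$. This is clear for $u=0$. If it holds for some $u<\Delta$, then $V_{s_u}(K)\ge\theta_{s_u}$ shows that all of $t=0,\dots,u$ are counted in $\varphi_{s_u}(K)$. Hence $\ell_{s_{u+1}}(K)\ge u+1$. In particular,

$$\ell_{s_\Delta}(K)\ge\Delta. \tag{12}$$

On the other hand, suppose that $\ell_s(K')\ge t+1$ for some $s$, $K'$ and $t\ge0$. Then there is an arc $r\to s$ with

$$\Pi(K',U)\ge\theta_r>F^*,\qquad\text{where } U=U_{\ell_r}(B_r,t).$$

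By Lemma 2b, the first element of $K'\cup U$ in $\sigma$ does not belong to $K'$. So some $K''\in B_r$ has $\ell_r(K'')\ge t$ and $f(K'')<f(K')$. Starting from (12) and applying this observation $\Delta$ times, we obtain a path forbidden by (iii). ∎

An admissible pair lets us ask many low queries, each covering many candidates.

**Procedure SWEEP$(\ell,\theta)$.** Draw a new batch $B$ and compute $\ell$ on its members. For every $i\in W'$, independently draw $K$ from $\mu_i$, compute $\ell(K)$, and ask the query

$$\big(i,\;K\cup U_\ell(B,\ell(K))\big). \tag{13}$$

If its value is at most $\theta$, discard all candidates that it covers.

One sweep costs $O(N\log^2N)$ queries. Put $\delta=1/(64k)$ and $\zeta=\delta(q\delta)^{k-1}$. The change of measure in the next proof is a form of the planting argument used for the spread lemma in [9].

**Lemma 6** *Let $(\ell,\theta)$ be admissible. Suppose the candidates discarded so far in this phase have measure at most $1/32$. Then the expected measure of the candidates newly discarded by one sweep is at least $\zeta/(64k)$.*

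*Proof:* For $j\in W'$, let $t_j$ be the largest integer $t$ with $\mu_j\{\ell\ge t\}\ge\delta$. Let $\mathcal S$ consist of the candidates $K$ that have not been discarded and satisfy $\ell(K)\le t_j$ for all $j\in K$. The last condition fails on measure at most $\sum_j\delta m_j\le1/64$. The weak members of $\mathcal S$ therefore have measure at least $1/8-1/32-1/64=5/64$. It follows that

$$\sum_{K\in\mathcal S}\mu(K)\Pr\big(V_\ell(K,B)\le\theta\big)\ge\frac5{128}. \tag{14}$$

Let $X$ be the set of $j\in W'$ for which the batch draws a candidate $K_j$ and $\ell(K_j)\ge t_j$. The elements of $W'$ belong to $X$ independently, each with probability at least $q\delta$. For $i\in K\in\mathcal S$ and $Y\subseteq W$, put

$$Z_i(K,Y)=\mu\{K'\in\mathcal S:\ i\in K'\subseteq Y,\ \ell(K')\ge\ell(K)\}.$$

The query (13) covers every $K'$ counted in $Z_i(K,K\cup X)$. Indeed, if $j\in K'\setminus K$, then $j\in X$ and $\ell(K_j)\ge t_j\ge\ell(K')\ge\ell(K)$. Thus $j\in K_j\subseteq U_\ell(B,\ell(K))$.

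We next show that, for each $i\in W'$,

$$\sum_{K\in\mathcal S,\ K\ni i}\mu(K)\Pr\big(Z_i(K,K\cup X)<\zeta m_i\big)\le\delta m_i. \tag{15}$$

For $i\in K\subseteq Y$, independence and $|K|\le k$ give

$$\Pr(K\cup X=Y)\le(q\delta)^{1-k}\Pr(\{i\}\cup X=Y).$$

Fix $Y$, and consider the candidates $K\in\mathcal S$ with $i\in K\subseteq Y$ and $Z_i(K,Y)<\zeta m_i$. If there are any, all of them are counted in $Z_i(K_0,Y)$, where $K_0$ is one of least level among them. Their total measure is therefore less than $\zeta m_i$. Summing over $Y$ bounds the left side of (15) by $(q\delta)^{1-k}\zeta m_i=\delta m_i$.

For a given $i$, the sweep draws a given $K\ni i$ with probability $\mu(K)/m_i$, independently of $B$. For $K\in\mathcal S$, let $E_{i,K}$ be the event, depending only on $B$, that (13) has value at most $\theta$ and $Z_i(K,K\cup X)\ge\zeta m_i$. If $K$ is drawn and $E_{i,K}$ holds, the query discards members of $\mathcal S$ of measure at least $\zeta m_i$. Each candidate is covered by at most $k$ of the queries (13), since their first components are distinct. The expected newly discarded measure is thus at least

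$$\frac{\zeta}{k}\sum_{K\in\mathcal S}\ \sum_{i\in K}\mu(K)\Pr(E_{i,K}).$$

If $V_\ell(K,B)\le\theta$, then (13) has value at most $\theta$ for some $i\in K$. By (14) and (15), the double sum is at least $5/128-k\delta=3/128>1/64$. ∎

**Algorithm A5.** While $\mathcal K$ is nonempty, perform the following phase. Run LEVELS to obtain $(\ell,\theta)$. Then repeat SWEEP$(\ell,\theta)$ until the discarded candidates have measure greater than $1/32$. When no candidates remain, perform the final step.

**Proof of (6):** There are $O(\log N)$ phases. By Lemma 5, all the returned pairs are admissible with probability $1-O(\log N/N)$. In that case only low queries discard candidates, and the output is $G$.

Consider a phase with an admissible pair. The total discarded measure cannot exceed 1. By Lemma 6, the expected number of sweeps is therefore at most $64k/\zeta=O(q^{1-k})$. Together with (11), this bounds the expected cost of the phase by

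$$O\big(b^2\log^5N+Nq^{1-k}\log^2N\big).$$

Our choice of $q$ gives $b^2=Nq^{1-k}=N^{2-2/(k+1)}$. Hence the expected number of queries made until the algorithm either finishes or obtains an inadmissible pair is $O(N^{2-2/(k+1)}\log^6N)$. Stop the algorithm after ten times this number of queries. By Markov's inequality, it returns $G$ with probability at least $9/10-O(\log N/N)\ge2/3$. This proves (6), and with it Theorem 2. ∎
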